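# Bounding the Quantum Advantage for Classical Channels: The price of a uniform model state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many independent uses of a finite classical channel can be simulated by storing the inputs in a quantum state and measuring it. We ask how much memory this saves when the average stored state must be maximally mixed, as in the asymptotic reverse Holevo problem. Equivalently, we ask how far maximally entangled states outperform shared random bits at generating classical correlations with no communication and vanishing error. For a channel with $k$ causal states, we prove that the optimal classical rate exceeds the optimal quantum rate by a factor of at most $O(\log k)$. This is tight up to a factor $\log\log k$. For two causal states the largest factor lies between $1.1$ and $2$, whereas without uniformity it is infinite. It follows that sublinear communication can lower the entanglement cost of a pair of classical bits by an arbitrarily large factor.

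## I. Introduction

Quantum devices can reproduce classical statistics with less memory than classical devices. This holds for stochastic processes [1] and for single samples of a joint distribution, where the saving can be exponential [2, 3].

Loomis, Mahoney, Aghamohammadi, and Crutchfield [4] posed the question for channels and named it the *reverse Holevo problem*. Their asymptotic formulation follows Wyner's [5], in which the intermediate variable is uniformly distributed. Accordingly, they require the average state of a quantum model to be maximally mixed. We call such models *flat*. They give a lower bound $C_{q,l}$ on the rate of flat models and ask when it can be attained.

Flatness looks like a harmless convention. Classically it has no effect on the rate [5, 6], and many copies of any quantum state are flat to first order in the exponent. Here we ask whether it is harmless, and how much quantum advantage survives it.

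Earlier asymptotic work does not impose the constraint. Without it, the optimal rate is the regularized entanglement of purification [7, 8], which is also the cost in EPR pairs when sublinear communication is free. Winter [9] compared entanglement and classical resources for generating distributions. Negari and Baghali Khanian [10] recently found the one-copy entanglement of purification of every pair of classical bits. Some communication is known to be necessary when the target is a partially entangled pure state [11]. For classical targets, the closest result we know is single-shot: one Bell pair is no better than one shared bit when both outputs are binary [12]. That does not control block codes, whose outputs are long strings.

Section II fixes definitions and introduces two examples. Section III proves the following, for finite alphabets, independent and identically distributed inputs, and vanishing $\ell^1$ error.

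1. For a channel with $k$ causal states, flat models improve on Wyner's rate by a factor of at most $O(\log k)$, whatever the output alphabet. For $k=2$ the factor is at most $2$.
2. Some channels achieve a factor $\Omega(\log k/\log\log k)$.
3. For weak binary symmetric channels with uniform input, flat models strictly beat classical ones. However, they are worse than unconstrained models by an unbounded factor, and $C_{q,l}$ is loose by an unbounded factor.
4. If the output has the same distribution as the input but never equals it, flat models need one qubit per use. This is the exact rate for a family of such channels.

The main tool is a single-shot theorem that replaces noncommuting measurements on a maximally entangled state by a classical variable of comparable information cost.

## II. Notation and definitions

Logarithms are natural, so one qubit costs $\ln2$. We write $h$ for the binary entropy and $S$ for the von Neumann entropy. We use two convex, nonnegative functions on $[0,\infty)$:
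$$\phi(t)=t\ln t-t+1,\qquad \psi(t)=t\ln(1+t).$$
For $0\le a\le1$, $t\ge0$, and $\lambda\ge1$,
$$\phi(t)\le(t-1)^2,\qquad \phi(a+t)\le1-a+\psi(t),\qquad \psi(\lambda t)\le\lambda\,[\psi(t)+t\ln\lambda]. \tag{1}$$
The middle inequality follows from $\phi(u)\le1-u$ if $a+t\le1$, and from $\phi(a+t)\le\phi(1+t)\le\psi(t)$ otherwise. The symbol $\lesssim$ hides a universal constant.

### A. Classical channels

A channel and its input distribution determine a joint distribution $P$ on a finite set $\mathcal X\times\mathcal Y$. We take its marginals $p$ and $q$ to be strictly positive, and write $I(P)=I(X:Y)$.

The optimal classical simulation rate is Wyner's common information [5, 13],
$$C(P)=\min_{X-W-Y}I(XY:W).$$
The minimum is attained with at most $|\mathcal X||\mathcal Y|$ values of $W$. By compactness, $C$ is therefore lower semicontinuous. Conditional independence gives the equivalent formula
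$$C(P)+I(P)=\min_{X-W-Y}\,[\,I(X:W)+I(Y:W)\,]. \tag{2}$$

Inputs with the same output distribution belong to the same *causal state* $Z$. We assume there are $k\ge2$ causal states. Each of $X$ and $Z$ can be generated from the other with the correct joint distribution with $Y$. Replacing $X$ by $Z$ thus changes neither $C$ nor $I$.

### B. Quantum models of channels

An $(n,M,\epsilon)$-*model* consists of states $\mathcal E(x^n)$ and a POVM $\{B_{y^n}\}$ on $\mathbb C^M$, such that the distribution
$$p^{\otimes n}(x^n)\operatorname{Tr}[\mathcal E(x^n)B_{y^n}]$$
is within $\epsilon$ of $P^{\otimes n}$ in $\ell^1$. The model is *flat* if its average state $\rho=\sum_{x^n}p^{\otimes n}(x^n)\mathcal E(x^n)$ equals $\mathbb 1/M$. Flat models are exactly the asymptotic quantum models of Ref. [4].

Let $R_{\rm flat}(P)$ be the infimum of those $r$ for which, for every $\epsilon>0$, some flat $(n,M,\epsilon)$-model has $\frac1n\ln M\le r$. Define $R_{\rm free}(P)$ in the same way without flatness.

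Write $\tau=\frac1M\operatorname{Tr}$ and $\|U\|_2^2=\tau(U^\dagger U)$. In a flat model the operators $A_{x^n}=Mp^{\otimes n}(x^n)\mathcal E(x^n)$ form a POVM, and the simulated distribution is $\tau(A_{x^n}B_{y^n})$. Up to a transpose, these are the statistics of local measurements on a maximally entangled state, as in the common-entanglement picture of Ref. [4].

Conversely, suppose two POVMs give statistics within $\epsilon$ of $P^{\otimes n}$. Either party can make its marginal exact by passing its outcome through a maximal coupling. This adds at most $\epsilon$ to the error, and we call it *repairing* the marginal. Repairing the first marginal yields a flat model.

This description has two consequences. Taking diagonal POVMs gives $R_{\rm flat}\le C$. Local postprocessing shows that replacing $X$ by $Z$ leaves $R_{\rm flat}$ unchanged. Our main object is the largest advantage
$$\mathcal A(k)=\sup\left\{\frac{C(P)}{R_{\rm flat}(P)}:\ P\text{ has between 2 and }k\text{ causal states}\right\}.$$

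For single letters we use a rescaled form. A *flat realization* of a distribution $Q$ with marginals $p,q$ is a family of positive semidefinite matrices $F_x,G_y$ satisfying
$$\sum_xp_xF_x=\sum_yq_yG_y=\mathbb 1,\qquad Q(x,y)=p_xq_y\,\tau(F_xG_y).$$
Then $\tau(F_x)=\tau(G_y)=1$. The ensembles $\{p_x,F_x/M\}$ and $\{q_y,G_y/M\}$ have Holevo informations
$$\chi_X=\sum_xp_x\,\tau\phi(F_x),\qquad \chi_Y=\sum_yq_y\,\tau\phi(G_y).$$
We set $\chi=\chi_X+\chi_Y$.

### C. Examples

Every channel has the pure-state model $|\varphi_x\rangle=\sum_y\sqrt{P(y|x)}\,|y\rangle$ [1, 4]. Let $S_*(P)$ be the entropy of its average state. Schumacher compression gives $R_{\rm free}\le S_*$. The same rate in EPR pairs suffices if $O(\sqrt n)$ bits of communication are allowed for entanglement dilution [14]. Also $C_{q,l}\le S_*$, because $C_{q,l}$ is an infimum over models of a quantity that equals $S(\rho)$ on pure-state models.

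The *binary symmetric channel* with uniform input and correlation $0<c<1$ is
$$P_c(x,y)=\tfrac14(1+cxy),\qquad x,y=\pm1.$$
It is the causal-state form of the first example in Ref. [4]. Put $J(u)=\ln2-h(\frac{1+u}2)$. Wyner [5] showed that $C(P_c)=2J(\sqrt c)-J(c)$, while $I(P_c)=J(c)$. As $c\to0$,
$$C(P_c)=c+O(c^2),\qquad S_*(P_c)=h\Big(\tfrac{1-\sqrt{1-c^2}}2\Big)\sim\tfrac12c^2\ln\tfrac1c. \tag{3}$$
So $C/R_{\rm free}$ is unbounded with only two causal states.

The *exclusion channel* on $k$ letters maps a uniform input to a uniformly chosen different letter. Its pure-state model has one eigenvalue $1-1/k$ and $k-1$ eigenvalues $1/(k(k-1))$. Hence $R_{\rm free}=O(k^{-1}\ln k)$.

Both savings come from very uneven spectra. We will see that block coding cannot reproduce them with a flat state.

## III. Flat Model Advantage

### A. Single-shot: From operators to classical variables

We first compare $\chi$ with the classical cost in Eq. (2). For two inputs, flatness forces the ensemble to commute.

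**Lemma 1.** *If $|\mathcal X|=2$, every flat realization of $Q$ satisfies $C(Q)+I(Q)\le\chi$.*

*Proof.* Since $p_0F_0+p_1F_1=\mathbb 1$, the $F_x$ share an eigenbasis $\{|j\rangle\}$. Let $W=j$ be uniform. Given $j$, draw $X$ and $Y$ independently with probabilities $p_x\langle j|F_x|j\rangle$ and $q_y\langle j|G_y|j\rangle$. This produces $Q$, with $I(X:W)=\chi_X$. Convexity of $\phi$ gives $I(Y:W)\le\chi_Y$. Now apply Eq. (2). ∎

With more inputs there is no common basis. Instead we separate each operator into a bounded bulk and a tail of small weight.

**Lemma 2.** *Let $F\ge0$, $\tau(F)=1$, and $d=\tau\phi(F)$. Then $F=a\mathbb 1+U+\Lambda$, where $0\le a\le1$, $U$ is Hermitian and traceless, $\Lambda\ge0$, and*
$$\|U\|_\infty\le a,\qquad \|U\|_2\le a/2,\qquad \|U\|_2^2\le3d,$$
$$\tau(\Lambda)=1-a\le16d,\qquad \tau\psi(\Lambda)\le17d.$$

*Proof.* If $d\ge1/16$, take $a=0$, $U=0$, and $\Lambda=F$. Since $\psi(t)\le t\ln t+1$, we have $\tau\psi(F)\le d+1\le17d$.

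If $d<1/16$, take $\Lambda=(F-\frac32\mathbb 1)_+$ and $a=1-\tau(\Lambda)$. We need three scalar inequalities:
$$(t-\tfrac32)_+\le2\phi(t),\qquad \psi\big((t-\tfrac32)_+\big)\le2\phi(t),\qquad \big(\min\{t,\tfrac32\}-1\big)^2\le3\phi(t).$$
The first comes from the tangent to $\phi$ at $\sqrt e$. The second comes from $\psi(u)\le2\phi(1+u)$, which restates $\ln(1+u)\ge2u/(2+u)$. The third comes from $\phi''\ge2/3$ on $(0,\frac32]$. The last two also use that $\phi$ increases beyond $1$.

It follows that $\tau(\Lambda)\le2d$, $\tau\psi(\Lambda)\le2d$, and $a\ge7/8$. Since $0\le F-\Lambda\le\frac32\mathbb 1$, we get $\|U\|_\infty\le a$. Finally,
$$\|U\|_2^2\le\|F-\Lambda-\mathbb 1\|_2^2\le3d<(7/16)^2\le(a/2)^2.\qquad∎$$

**Theorem 1.** *There is a universal constant $K_0$ such that, if $|\mathcal X|=k\ge2$, every flat realization of $Q$ satisfies*
$$C(Q)+I(Q)\le K_0\,\chi\ln k.$$
*In particular, $K_0$ does not depend on the dimension, the output alphabet, or the marginals.*

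*Proof.* We split the matrix $\tau(F_xG_y)$ into four nonnegative parts and give each its own classical model.

*Cost of a nonnegative matrix.* For $f:\mathcal X\to[0,\infty)$, put
$$\bar f=\sum_xp_xf_x,\qquad \operatorname{Ent}(f)=\sum_xp_xf_x\ln(f_x/\bar f),$$
with $\operatorname{Ent}(0)=0$. Use $q$ in the same way for functions $g$ on $\mathcal Y$. For every $m>0$,
$$0\le\operatorname{Ent}(f)\le m\sum_xp_x\,\phi(f_x/m), \tag{4}$$
because the right side exceeds $\operatorname{Ent}(f)$ by $m\phi(\bar f/m)$.

For a nonnegative matrix $L$, define
$$\mathcal K(L)=\inf\ \mathbb E\big[\bar g\operatorname{Ent}(f)+\bar f\operatorname{Ent}(g)\big].$$
The infimum is over finitely supported random pairs $(f,g)$ of nonnegative functions with $\mathbb E[f_xg_y]=L(x,y)$. The bracket scales linearly with $f$. Mixing two representations equally and doubling $f$ therefore shows that $\mathcal K$ is subadditive.

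Now take $L(x,y)=\tau(F_xG_y)$. A representation in which $w=(f,g)$ has probability $\mu(w)$ defines the distribution $\Pr(w,x,y)=\mu(w)\,p_xf_x\,q_yg_y$. This is a Markov chain $X-W-Y$ with marginal $Q$, and
$$I(X:W)=\mathbb E[\bar g\operatorname{Ent}(f)],\qquad I(Y:W)=\mathbb E[\bar f\operatorname{Ent}(g)].$$
By Eq. (2), it suffices to prove $\mathcal K(L)\lesssim\chi\ln k$.

*The four parts.* Lemma 2 gives
$$F_x=F_x^\circ+\Lambda_x,\quad F_x^\circ=a_x\mathbb 1+U_x,\qquad G_y=G_y^\circ+\Gamma_y,\quad G_y^\circ=b_y\mathbb 1+V_y.$$
The bulks $F_x^\circ$ and $G_y^\circ$ lie between $0$ and $2\cdot\mathbb 1$. Each of
$$\sum_xp_x\|U_x\|_2^2,\qquad \sum_xp_x(1-a_x)=\sum_xp_x\tau(\Lambda_x),\qquad \sum_xp_x\,\tau\psi(\Lambda_x) \tag{5}$$
is at most $17\chi$, as are the corresponding sums over $y$. We use these bounds throughout.

Set $\eta=1/(2k)$ and write $L=L_1+L_2+L_3+L_4$, where
$$\begin{aligned}L_1&=(1-2\eta)a_xb_y+\tau(U_xV_y),& L_2&=\eta a_xb_y+\tau(\Lambda_xG_y^\circ),\\ L_3&=\eta a_xb_y+\tau(F_x^\circ\Gamma_y),& L_4&=\tau(\Lambda_x\Gamma_y).\end{aligned}$$
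The terms $\eta a_xb_y$ supply a background that keeps rare tail events from being costly to describe.

*Bulk against bulk.* We use Grothendieck's inequality with constant below $2$ [15], in the following form. For finitely many vectors $u_x,v_y$ in the unit ball of a real Hilbert space, there are random signs with $\mathbb E[\xi_x\zeta_y]=\frac12\langle u_x,v_y\rangle$. A common random flip makes all the signs mean zero.

Apply this to $U_x/\|U_x\|_2$ and $V_y/\|V_y\|_2$, reading $0/0$ as $0$. Put
$$f_x=a_x+2\|U_x\|_2\,\xi_x,\qquad g_y=(1-2\eta)b_y+\|V_y\|_2\,\zeta_y.$$
Since $\eta\le1/4$, Lemma 2 places both in $[0,2]$, and $\mathbb E[f_xg_y]=L_1$. Equations (1) and (4) with $m=1$ give
$$\mathbb E\operatorname{Ent}(f)\le\sum_xp_x\big[(1-a_x)^2+4\|U_x\|_2^2\big]\lesssim\chi.$$
The same argument with $m=1-2\eta$ handles $g$. Hence $\mathcal K(L_1)\lesssim\chi$.

*Input tail against output bulk.* Let $\Lambda_x$ have eigenbasis $\{|x,j\rangle\}$ and eigenvalues $\lambda_{xj}$. Draw $(x',j)$ uniformly from $\mathcal X\times\{1,\dots,M\}$ and put
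$$f_x=\eta a_x+k\lambda_{xj}\,1[x=x'],\qquad g_y=\langle x',j|G_y^\circ|x',j\rangle.$$
Then $\mathbb E[f_xg_y]=L_2$ and $0\le g_y\le2$. Equations (1) and (4) with $m=\eta$ give
$$\begin{aligned}\mathbb E\operatorname{Ent}(f)&\le\eta\sum_xp_x\Big[1-a_x+\tfrac1k\,\tau\psi(k\Lambda_x/\eta)\Big]\\&\le\sum_xp_x\big[1-a_x+\tau\psi(\Lambda_x)+\tau(\Lambda_x)\ln(k/\eta)\big]\lesssim\chi\ln k.\end{aligned}$$

Next, $\operatorname{Ent}(g)\le\sum_yq_y(g_y-1)^2\le1$ always. By convexity of the square,
$$\mathbb E\operatorname{Ent}(g)\le\sum_yq_y\big[(1-b_y)^2+\|V_y\|_2^2\big]\lesssim\chi.$$
Since $\bar f\le\eta+kp_{x'}\lambda_{x'j}$, we obtain
$$\mathbb E[\bar f\operatorname{Ent}(g)]\le\eta\,\mathbb E\operatorname{Ent}(g)+\sum_xp_x\tau(\Lambda_x)\lesssim\chi.$$
Hence $\mathcal K(L_2)\lesssim\chi\ln k$.

*Input bulk against output tail.* Mirroring the last construction would cost $\ln|\mathcal Y|$, so we proceed differently. Let $s_{x1}\ge\dots\ge s_{xM}$ be the singular values of $U_x$, and let $\gamma_{y1}\ge\dots\ge\gamma_{yM}$ be the eigenvalues of $\Gamma_y$. By von Neumann's trace inequality, there are numbers $\theta_{xy}\in[-1,1]$ with
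$$\tau(U_x\Gamma_y)=\frac{\theta_{xy}}M\sum_js_{xj}\gamma_{yj}.$$
Draw independently a uniform index $j$, a uniform sign $\xi$, and a letter $x'$ from the distribution $\nu_x=\frac12(p_x+\frac1k)$. Put
$$f_x=a_x-s_{xj}+\frac{(1+\xi)s_{xj}}{\nu_x}\,1[x=x'],\qquad g_y=\eta b_y+\gamma_{yj}(1+\xi\theta_{x'y}).$$
Both are nonnegative, since $s_{xj}\le a_x$. We have
$$\mathbb E[f_x\mid j]=a_x,\qquad \mathbb E[f_x\,\xi\theta_{x'y}\mid j]=s_{xj}\theta_{xy},$$
and so $\mathbb E[f_xg_y]=L_3$.

The choice of $\nu$ ensures $\bar f\le5$ and $f_x\le1+4k$. Equations (1) and (4) with $m=\eta$, together with the monotonicity of $\psi$, give
$$\mathbb E\operatorname{Ent}(g)\le\sum_yq_y\big[1-b_y+2\tau\psi(\Gamma_y)+2\tau(\Gamma_y)\ln(2/\eta)\big]\lesssim\chi\ln k.$$

For $\operatorname{Ent}(f)$ we use Eq. (4) with $m=1$ in two ways. Pointwise,
$$\operatorname{Ent}(f)\le1+5\ln(1+4k).$$
On average, since $\operatorname{Var}(f_x\mid j)\le2s_{xj}^2/\nu_x\le4ks_{xj}^2$,
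$$\mathbb E\operatorname{Ent}(f)\le\sum_xp_x\big[(1-a_x)^2+4k\|U_x\|_2^2\big]\lesssim k\chi.$$
Now $\bar g\le\eta+2\sum_yq_y\gamma_{yj}$. Pair the first term with the average bound and the second with the pointwise bound:
$$\mathbb E[\bar g\operatorname{Ent}(f)]\lesssim\eta k\chi+(\ln k)\sum_yq_y\tau(\Gamma_y)\lesssim\chi\ln k.$$
Hence $\mathcal K(L_3)\lesssim\chi\ln k$.

*Tail against tail.* Represent each row of $L_4$ separately, with $f$ the indicator of $x$ and $g=L_4(x,\cdot)$. Let
$$\bar\Lambda=\sum_xp_x\Lambda_x,\qquad \bar\Gamma=\sum_yq_y\Gamma_y,\qquad t_x=p_x\tau(\Lambda_x\bar\Gamma).$$
The bulks are positive semidefinite, so $\bar\Lambda\le\mathbb 1$ and $\bar\Gamma\le\mathbb 1$. By subadditivity,
$$\mathcal K(L_4)\le\sum_xp_x\operatorname{Ent}\big(L_4(x,\cdot)\big)+\sum_xt_x\ln\frac1{p_x}. \tag{6}$$

For a nonzero row, apply Eq. (4) with $m=\tau(\Lambda_x)$, then $\phi\le1+\psi$, and then Jensen's inequality in the state proportional to $\Lambda_x$. This gives
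$$\operatorname{Ent}\big(L_4(x,\cdot)\big)\le\tau(\Lambda_x)+\sum_yq_y\,\tau\big(\Lambda_x\psi(\Gamma_y)\big).$$
The first sum in Eq. (6) is therefore at most $\tau(\bar\Lambda)+\sum_yq_y\tau\psi(\Gamma_y)\lesssim\chi$.

For the second sum, put $\delta=\tau(\bar\Gamma)\lesssim\chi$. We may assume $\delta>0$, since otherwise $L_4=0$. Write
$$\sum_xt_x\ln\frac1{p_x}=\sum_xt_x\ln\frac{t_x}{p_x\delta}+\sum_xt_x\ln\frac\delta{t_x}.$$
By Jensen's inequality in the state proportional to $\bar\Gamma$, the first term is at most
$$\sum_xp_x\,\delta\,\psi\big(\tau(\Lambda_x\bar\Gamma)/\delta\big)\le\sum_xp_x\,\tau\big(\bar\Gamma\psi(\Lambda_x)\big)\lesssim\chi.$$
Since $\sum_xt_x=\tau(\bar\Lambda\bar\Gamma)\le\delta$, the numbers $t_x/\delta$ extend to a distribution on $k+1$ points. So the second term is at most $\delta\ln(k+1)$.

Hence $\mathcal K(L_4)\lesssim\chi\ln k$. Adding the four bounds proves the theorem. ∎

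### B. Asymptotics: A logarithmic ceiling

A block model restricts to each of its letters without changing the average state. The single-shot bounds therefore apply to block codes.

**Lemma 3.** *Suppose $P$ has a flat $(n,M,\epsilon)$-model. Then some $Q$ with marginals $p,q$ and $\|Q-P\|_1\le2\epsilon$ has a flat realization with $\chi\le\frac2n\ln M$.*

*Proof.* Repair the output marginal. For each position $i$, define
$$F_x^{(i)}=\frac1{p_x}\sum_{x^n:\,x_i=x}A_{x^n},\qquad G_y^{(i)}=\frac1{q_y}\sum_{y^n:\,y_i=y}B_{y^n}.$$
These realize the distribution of the $i$th pair, which is within $2\epsilon$ of $P$.

Let $E$ be the system prepared in the state $\mathcal E(X^n)$. The $X_i$ are independent, so the chain rule and data processing give
$$\ln M\ge I(X^n:E)=\sum_iI(X_i:EX_1\dots X_{i-1})\ge\sum_iI(X_i:E)=\sum_i\chi_X^{(i)}.$$
The states $B_{y^n}/\operatorname{Tr}B_{y^n}$, weighted by $\tau(B_{y^n})=q^{\otimes n}(y^n)$, form a second ensemble with independent labels. The same argument gives $\ln M\ge\sum_i\chi_Y^{(i)}$. Choose the $i$ that minimizes $\chi_X^{(i)}+\chi_Y^{(i)}$. ∎

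**Result 1 (Ceiling on the advantage).** *If $P$ has $k\ge2$ causal states, then*
$$\frac{C(P)+I(P)}{2K_0\ln k}\le R_{\rm flat}(P)\le C(P).$$
*If $k=2$, then $R_{\rm flat}(P)\ge\frac12[C(P)+I(P)]$. Thus $\mathcal A(k)\le2K_0\ln k$ and $\mathcal A(2)\le2$.*

*Proof.* Replace $X$ by its causal state. Apply Lemma 3, followed by Theorem 1 or Lemma 1. Let $\epsilon\to0$, using the lower semicontinuity of $C+I$. ∎

The logarithm is nearly attained. The construction adapts the use of forbidden intersections in quantum communication complexity [16].

**Result 2 (Near tightness).** *There is a constant $c_0>0$ such that $\mathcal A(k)\ge c_0\ln k/\ln\ln k$ for all large $k$.*

*Proof.* Let $4\mid d$. Let $\mathcal X=\mathcal Y$ consist of the $N=\binom d{d/2}$ vectors in $\{\pm1\}^d$ with coordinate sum zero, and take $p,q$ uniform. On the $(d-1)$-dimensional space these vectors span, set
$$F_x=G_x=\frac{d-1}d\,xx^{\mathsf T}.$$
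The average of $xx^{\mathsf T}$ has diagonal entries $1$ and off-diagonal entries $-1/(d-1)$, so the $F_x$ average to the identity on that space. They give a flat realization of
$$P(x,y)=\frac{(d-1)\,(x\cdot y)^2}{N^2d^2}.$$
Thus $R_{\rm flat}(P)\le\ln d$. Also $I(P)\le\ln d$, since $P(x,y)\le d/N^2$.

Identify each vector with its set of positive coordinates. Then $P(x,y)=0$ exactly when $|x\cap y|=d/4$. Frankl and Rödl [17, Theorem 1.4] proved that there is an absolute $\epsilon_0>0$ with the following property: if two families of subsets of a $d$-set have no cross intersection of size $d/4$, then the product of their sizes is at most $(4-\epsilon_0)^d$.

In any Markov chain $X-W-Y$, the supports of $X$ and $Y$ given $W=w$ are two such families. Therefore $H(XY|W)\le d\ln(4-\epsilon_0)$, and
$$C(P)\ge2\ln N-\ln d-d\ln(4-\epsilon_0)=\Omega(d).$$
There are at most $2^d$ causal states. Take $d=4\lfloor\frac14\log_2k\rfloor$. ∎

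### C. The price of flatness

We return to the examples. Lemma 1 shows that a flat realization of one binary letter is effectively classical. Block codes nevertheless keep some advantage, because different letters can use noncommuting observables.

**Result 3 (Three distinct rates).** *For the binary symmetric channel with uniform input, $R_{\rm flat}(P_c)\ge J(\sqrt c)\ge c/2$. As $c\to0$,*
$$R_{\rm flat}(P_c)\le\big(\tfrac52\ln2-\tfrac34\ln3\big)c+O(c^2).$$
*The coefficient is $0.9089\ldots$. Hence $R_{\rm free}<R_{\rm flat}<C$ for small $c$, the ratio $R_{\rm free}/R_{\rm flat}$ tends to zero, and $1.1\le\mathcal A(2)\le2$.*

*Proof.* The lower bound is Result 1 together with $J(u)\ge u^2/2$.

For the upper bound we use the mixing construction of Chen and Winter [18], with flat components so that no communication is needed. The channel copies its input with probability $c$ and otherwise outputs a fresh bit. Hence $P_c^{\otimes3}=\sum_w\pi_wQ_w$, with the following components.

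- No letter is copied. The weight is $(1-c)^3$. The distribution $Q_0$ is uniform and needs no qubit.
- Exactly one letter, at a uniformly random position, is copied. The weight is $3c(1-c)^2$, and $Q_1(x,y)=\frac1{64}(1+\frac13x\cdot y)$.
- A specified set of two or three letters is copied. These components have total weight $O(c^2)$. Each has a diagonal flat realization on at most three qubits.

With $\vec\sigma$ the Pauli matrices, the POVMs $A_x=B_x=\frac18(\mathbb 1+x\cdot\vec\sigma/\sqrt3)$ satisfy $\tau(A_xB_y)=Q_1(x,y)$. So $Q_1$ needs only one qubit. Let $\ell_w$ be the number of qubits used for $Q_w$.

Fix $\delta>0$ and draw $\lceil e^{m(I(X^3Y^3:W)+\delta)}\rceil$ codewords independently from $\pi^{\otimes m}$. The soft-covering lemma [5, 13] says that the uniform mixture of the corresponding products $Q_{w_1}\otimes\dots\otimes Q_{w_m}$ approaches $P_c^{\otimes3m}$ in expected $\ell^1$ distance as $m\to\infty$.

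Use one register for the codeword index and a second of $\lceil m(\mathbb E\ell_W+\delta)\rceil$ qubits. Both parties read the index and perform the measurements it prescribes on the second register. The expected fraction of codewords needing more qubits tends to zero, and these receive arbitrary outputs. Fixing a good codebook and repairing the input marginal gives flat models with vanishing error. Thus
$$3R_{\rm flat}(P_c)\le I(X^3Y^3:W)+(\ln2)\,\mathbb E\ell_W\le\sum_w\pi_w\big[D(Q_w\|Q_0)+\ell_w\ln2\big].$$

Under $Q_0$, the ratio $Q_1/Q_0$ takes the values $2,\frac43,\frac23,0$ with probabilities $\frac18,\frac38,\frac38,\frac18$. So $D(Q_1\|Q_0)=\frac32\ln2-\frac34\ln3$, which gives the upper bound. The remaining claims follow from Eq. (3) and Result 1. ∎

Since $S_*(P_c)/R_{\rm flat}(P_c)\to0$, the observations in Sec. II C have two consequences. First, $C_{q,l}$ is unattainable for small $c$, and falls short by an unbounded factor. Second, $O(\sqrt n)$ bits of communication can reduce the number of EPR pairs needed per sample by an unbounded factor.

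Zeros in the channel lead to exact rates.

**Result 4 (Exclusion costs a qubit).** *Suppose $\mathcal X=\mathcal Y$, $p=q$, and $P(x,x)=0$ for all $x$. Then $R_{\rm flat}(P)\ge\ln2$. Equality holds if $P(x,y)=p_xp_y(1-v_x\cdot v_y)$ for unit vectors $v_x\in\mathbb R^3$ with $\sum_xp_xv_x=0$.*

*Proof.* In the realization given by Lemma 3, $\tau(F_xG_x)\le2\epsilon/p_x^2$. Fix $x$. Let $f$ and $g$ be the diagonal entries of $F_x$ and $G_x$ at a uniformly random vector of an eigenbasis of $F_x$. Then $\mathbb Ef=\mathbb Eg=1$ and $\mathbb E[fg]=\tau(F_xG_x)$.

The inequality $\ln(1+u)\le\sqrt u$ implies
$$f\ln f+g\ln g\ge(f+g)\ln(f+g)-2\sqrt{fg}.$$
By Jensen's inequality,
$$\tau\phi(F_x)+\tau\phi(G_x)\ge\mathbb E[f\ln f+g\ln g]\ge2\ln2-2\sqrt{2\epsilon}/p_x.$$
Average over $x$ and let $\epsilon\to0$ to obtain the lower bound.

For equality, use the qubit realization $F_x=\mathbb 1+v_x\cdot\vec\sigma$ and $G_y=\mathbb 1-v_y\cdot\vec\sigma$. ∎

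A regular triangle and a regular tetrahedron show that the exclusion channels on three and four letters have flat rate exactly one qubit. On $k$ letters the flat rate remains at least one qubit, while $R_{\rm free}\to0$.

Finally, the obstruction for the binary symmetric channel does not require exact flatness. Fix $\kappa>1$. Define $R_\kappa$ using models whose average block state has largest-to-smallest eigenvalue ratio at most $\kappa$.

**Result 5 (Bounded unevenness).** *Let $\beta(t)=\ln t/(\sqrt t-1/\sqrt t)$, with $\beta(1)=1$. Then $R_\kappa(P_c)\ge\beta(\kappa)\,c/2$.*

*Proof.* Repair the output marginal and write $p^{\otimes n}(x^n)\mathcal E(x^n)=\sqrt\rho\,A_{x^n}\sqrt\rho$. At position $i$, put $F=\sum_{x^n}x_iA_{x^n}$ and $G=\sum_{y^n}y_iB_{y^n}$. Then
$$\operatorname{Tr}(\sqrt\rho\,F\sqrt\rho\,G)\ge c-2\epsilon.$$
Let $\chi_X$ and $\chi_Y$ be the Holevo informations of the equally weighted pairs $\rho\pm\sqrt\rho F\sqrt\rho$ and $\rho\pm\sqrt\rho G\sqrt\rho$. Repeat the argument of Lemma 3, with the second ensemble given by the operators $\sqrt\rho B_{y^n}\sqrt\rho$. It yields a position with $\chi_X+\chi_Y\le\frac2n\ln M$.

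Let $\Delta=\sqrt\rho F\sqrt\rho$. The second derivative of $-S$ at $\omega$ in the direction $\Delta$ is
$$\mathfrak g(\omega)=\int_0^\infty\operatorname{Tr}\big[\Delta(\omega+u)^{-1}\Delta(\omega+u)^{-1}\big]\,du.$$
By Lieb's theorem [19], $\mathfrak g$ is convex on positive definite $\omega$. The even function
$$t\mapsto S(\rho)-\tfrac12S(\rho+t\Delta)-\tfrac12S(\rho-t\Delta)$$
therefore has second derivative at least $\mathfrak g(\rho)$ on $(-1,1)$. It vanishes at $0$ and equals $\chi_X$ at $1$, so $\chi_X\ge\frac12\mathfrak g(\rho)$.

In an eigenbasis of $\rho$, with eigenvalues $r_j$,
$$\mathfrak g(\rho)=\sum_{j,l}\beta(r_j/r_l)\sqrt{r_jr_l}\,|F_{jl}|^2.$$
Since $\beta(t)=\beta(1/t)$ and $\beta$ decreases for $t\ge1$, each $\beta(r_j/r_l)$ is at least $\beta(\kappa)$. The same reasoning applies to $G$. Hence
$$\chi_X+\chi_Y\ge\frac{\beta(\kappa)}2\sum_{j,l}\sqrt{r_jr_l}\,\big(|F_{jl}|^2+|G_{jl}|^2\big)\ge\beta(\kappa)(c-2\epsilon).$$
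Let $\epsilon\to0$. ∎

## IV. Concluding remarks

Requiring a uniform intermediate variable costs nothing classically, but its quantum counterpart changes the optimal rate. For finite channels with independent, identically distributed inputs and vanishing error, we found that:

1. The largest advantage of flat models with $k$ causal states lies between constant multiples of $\ln k/\ln\ln k$ and $\ln k$.
2. With two causal states it lies between $1.1$ and $2$, although unconstrained models have unbounded advantage there.
3. Maximally entangled states without communication can be arbitrarily less efficient than partially entangled states, even for generating pairs of classical bits.

We have not determined $\mathcal A(2)$, the exact flat rate of the binary symmetric channel, or whether the factor $\ln\ln k$ can be removed. It is also open how much communication closes the gap between $R_{\rm flat}$ and the pure-state rate $S_*$. Our results show that some is necessary, and entanglement dilution shows that $O(\sqrt n)$ bits suffice.
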